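# The High-Gain Isoline Tracking Near Saddle Levels: A Turning Rule and a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isoline splits or merges when its level passes a saddle value of the field. We ask which curve is then tracked by a Dubins vehicle under the P-like concentration feedback of Dong and You. We consider a smooth field with nondegenerate saddles, an unconstrained angular speed and a large P gain $c_1$. The desired level and the initial concentration lie within $O(1/c_1)$ of the saddle value. We show that the return map tends to an explicit piecewise affine contraction, away from its discontinuity. For a symmetric figure-eight, and for an open class of asymmetric ones, there is a window of levels of width proportional to $1/c_1$, in nearly all of which stable limit cycles hop between the two loops. Each rational hopping frequency occurs once the gain is large enough, and the limiting frequency is a devil's staircase in the level. This can happen even though the desired isoline consists of two disjoint closed curves. For any number of saddles, finitely many limit cycles attract nearly all of the initial states considered, except for a set of scaled levels of Hausdorff dimension zero. Under an explicit inequality, the closed loop also has a horseshoe of unstable motions.

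**Keywords:** Isoline tracking, P-like controller, saddle point, piecewise contraction, devil's staircase.

## 1 Introduction

In the isoline tracking problem, a sensing vehicle has to follow a curve on which an unknown scalar field takes a prescribed value. A typical use is to outline a polluted region. If the field has several peaks, this region may consist of several patches, which merge as the level is lowered through a saddle value. The outline that the vehicle reports then depends on what it does near the saddle.

The available methods differ in the information they need. If the position and an equation of the path are known, one can follow a guiding vector field (Kapitanyuk et al., 2018), and self-intersections can be removed by lifting the path to a higher dimension (Yao et al., 2021). If only the local concentration is measured, one can use a PD law (Baronov and Baillieul, 2007), a sliding mode law (Matveev et al., 2012, 2015), or the smooth PI-like law of Dong and You (2020). For a general field, Dong and You study the P-like part of their law and obtain a steady-state error bound of order $1/c_1$. They note that the isoline may have several components and expect the vehicle to follow one of them.

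However, the guarantees for general fields rest on a positive lower bound for the gradient; see Section 5 of Dong and You (2020) and Assumption 4.2 of Matveev et al. (2015). Near a saddle this bound is lost. A small error also no longer tells which curve is followed, since all components carry the same concentration. Complicated motions have been found numerically for other sensor-driven steering laws (Riman et al., 2021), but we know of no result that determines the route of a concentration-feedback vehicle through a saddle.

In this paper, we determine this route for the P-like controller at a large gain, starting from an error of order $1/c_1$ and excluding borderline arrivals at the saddle. The main observation is that each turn shifts the scaled error $c_1\varepsilon$ by the turning angle, in the direction that favors the opposite turn next time. The vehicle therefore acts as a leaky sigma-delta modulator (Feely and Chua, 1991), and it can hop between disjoint components forever. Raising the gain narrows the range of levels where this happens but does not remove it.

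The one-dimensional maps that arise are well studied. Their staircase goes back to Nagumo and Sato (1972) and Keener (1980), with explicit two-slope formulas in Laurent and Nogueira (2021). Their generic periodicity is due to Nogueira et al. (2018) and Gaivão (2022). Similar sequences occur for flows near a saddle equilibrium (Gambaudo et al., 1988), whereas our closed loop has no equilibrium. Our contribution is the $C^1$ reduction of the closed loop to such a map, and its consequences for the vehicle.

Section 2 formulates the problem and Section 3 gives the turning rule. Section 4 treats two-peak fields and Section 5 treats general fields. Section 6 contains an example and Section 7 concludes. The turning rule is proved in the Appendix.

## 2 Problem Formulation

Let $F:\mathbb R^2\to\mathbb R$ be the field and $\mathcal L(s_d)=\{p: F(p)=s_d\}$ the desired isoline. Write $h(\theta)=[\cos\theta,\sin\theta]'$ and $\tau(\theta)=[-\sin\theta,\cos\theta]'$. The Dubins vehicle under the P-like controller of Dong and You (2020) is

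$$\dot p=v\,h(\theta),\qquad \dot\theta=c_1\big(\dot\varepsilon+c_3\tanh(\varepsilon/c_4)\big),\qquad \varepsilon=F(p)-s_d. \tag{1}$$

As in that work, the angular speed is not constrained. We fix $v,c_3,c_4>0$, and all limits refer to $c_1\to\infty$.

**Assumption 1.** $F$ is $C^\infty$, and $\Gamma$ is a compact connected component of $\mathcal L(s_*)$. It contains at least one stationary point of $F$, and all its stationary points are nondegenerate saddles.

We describe the desired level by a fixed *offset* $m\in\mathbb R$ and scale the error:

$$s_d=s_*-m/c_1,\qquad z=c_1\varepsilon,\qquad k=c_3/(vc_4).$$

Thus $z>m$ means that the vehicle is above the saddle level. From now on, $t$ denotes the distance traveled. Then (1) becomes

$$\dot p=h(\theta),\qquad \dot\theta=\dot z+G(z),\qquad G(z)=kc_1c_4\tanh\frac{z}{c_1c_4}. \tag{2}$$

Note that $|G(z)|\le|kz|$, and that $G(z)\to kz$ with all derivatives on bounded sets.

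The set $\Gamma$ is a finite graph whose vertices are the saddles. We orient each edge so that the higher values of $F$ lie on its right. An edge $E$ has length $L_E$, tangent angle $\theta_E(l)$ and curvature $\kappa_E(l)=d\theta_E/dl$, where $l\in[0,L_E]$ is arc length.

Each saddle has two opposite incoming branches and two opposite outgoing ones. Let $\beta\in(0,\pi)$ be the opening angle of the sectors $\{F>s_*\}$ at the end of $E$. From $E$ one can turn right onto an edge $E^+$ or left onto an edge $E^-$, through the angles

$$\Delta_E^+=\beta-\pi,\qquad \Delta_E^-=\beta.$$

A *route* is a sequence of edges with $E_{n+1}\in\{E_n^+,E_n^-\}$. Our problem is to find the routes that the vehicle follows.

## 3 The Turning Rule at Saddles

If the vehicle stays close to $E$, then (2) suggests that

$$dz/dl+kz=\kappa_E(l). \tag{3}$$

Over the whole edge, (3) maps $z$ to $\lambda_Ez+b_E$, where

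$$\lambda_E=e^{-kL_E},\qquad b_E=\int_0^{L_E}e^{-k(L_E-l)}\kappa_E(l)\,dl.$$

In a fast turn, (2) suggests that $z$ changes by the same amount as $\theta$. This leads to the map

$$\mathcal T_m(E,y)=\big(E^\pm,f_E^\pm(y)\big)\ \text{ if }\pm(y-m)>0,\qquad f_E^\pm(y)=\lambda_{E^\pm}(y+\Delta_E^\pm)+b_{E^\pm}, \tag{4}$$

where $y$ stands for the scaled error on arrival at the saddle. We leave $\mathcal T_m$ undefined at the threshold $y=m$.

To compare (2) with (4), let the *gate* of $E$ be a short segment normal to $E$ at its midpoint. For a vehicle on the gate, put $\chi=\theta-\theta_E(L_E/2)$. Let $y$ be the value at $l=L_E$ of the solution of (3) that equals $z-\chi$ at $l=L_E/2$. We use $(y,\chi)$ as coordinates for the states on the gate. A bounded $y$ corresponds to an error of order $1/c_1$.

**Proposition 1.** *Let Assumption 1 hold and let $k\ne0$ have either sign. Fix an edge $E$, a sign $\pm$, and a compact set $K$ of triples $(m,y,\chi)$ with $\pm(y-m)>0$ and $|\chi|<\pi$. For the trajectories of (2) that start on the gate of $E$, the following hold uniformly on $K$.*

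*(a) The vehicle crosses the gate of $E^\pm$ transversally at a time $\bar t+o(1)$, where $\bar t=(L_E+L_{E^\pm})/2$. Until then, $z$ is bounded and $p(t)$ converges uniformly to the unit-speed path along $E$ and $E^\pm$.*

*(b) The map $P$ from the initial state to the state at this crossing satisfies*

$$P(y,\chi)\to\big(f_E^\pm(y),\,0\big),$$

*together with its first derivatives in $(y,\chi)$.*

*Proof.* The proof is given in the Appendix. ∎

Negative values of $k$ are used only in Section 5.2. Elsewhere in Sections 3–6, $k>0$ and every branch of (4) is a contraction.

Call $m$ *regular* if the following three conditions hold:

- $\mathcal T_m$ has finitely many periodic orbits.
- Each bounded set contains only finitely many points whose orbits hit the threshold.
- Every other orbit converges to a periodic orbit.

We say that a family of limit cycles *attracts nearly all gate states* if, for each $B>0$, it attracts a fraction of the states $\{|y|\le B,\ |\chi|<\pi\}$ on each gate that tends to one as $c_1\to\infty$.

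**Lemma 1.** *Each periodic orbit of $\mathcal T_m$ gives, for all large $c_1$, an exponentially stable limit cycle of (1) with the same route, on which $\varepsilon=O(1/c_1)$. If $m$ is regular, these cycles attract nearly all gate states.*

*Proof.* Let $(E_n,y_n)$ be the periodic orbit, and take $0<r<\min\{1,\min_n|y_n-m|\}$. Consider the boxes $\{|y-y_n|\le r,\ |\chi|\le r\}$ on the gates of $E_n$. The limit map in Proposition 1(b) sends each box into the interior of the next and is a contraction in the maximum norm. By the $C^1$ convergence, the same holds for $P$ when $c_1$ is large. The composition over one period thus has an exponentially stable fixed point that attracts its box. The error bound follows from Proposition 1(a).

Now let $m$ be regular. Take a compact set of gate states with $|\chi|<\pi$ whose $\mathcal T_m$-orbits miss the threshold. Each of its points enters the interior of some box after finitely many steps of the limit map. By Proposition 1, a neighborhood of that point does the same under $P$ for all large $c_1$. A finite cover shows that the whole compact set is attracted. Such sets exhaust $\{|y|\le B,\ |\chi|<\pi\}$ up to finitely many segments. ∎

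## 4 The Isoline Tracking in Two-Peak Fields

In this section, $\Gamma$ is a figure-eight around two peaks. That is, it has one saddle and two loops $E_1,E_2$ with $E_i^+=E_i$. A right turn keeps the vehicle on its loop, and a left turn makes it hop to the other loop.

Let $g_i^\pm(y)=\lambda_i(y+\Delta^\pm)+b_i$ be the two branches of (4) that lead onto $E_i$. They satisfy $g_i^-(y)=g_i^+(y+\pi)$. Put $f_0=g_1^+$ and let $m_0$ be its fixed point. We consider two cases.

**(S)** $L_1=L_2=L$ and $b_1=b_2$. This holds if $F$ is symmetric about the saddle point. We put $f_1=g_1^-$ and record the turn at every visit to the saddle.

**(A)** $-\pi<g_2^-(m_0)-m_0<0$. We put $f_1=g_1^-\circ g_2^-$ and record the turn at every arrival from $E_1$.

The *turning sequence* has a 0 for each recorded right turn and a 1 for each recorded left turn. Let $m_1$ be the fixed point of $f_1$, and let $\mu_0,\mu_1$ be the slopes of $f_0,f_1$. Define

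$$W(\rho)=(1-\mu_0)(1-\mu_1)\sum_{\substack{i,j\ge0\\ (j+1)/(i+j+2)\le\rho}}\mu_0^i\mu_1^j. \tag{5}$$

For a rational $\rho\in(0,1)$, let $W(\rho-)$ be the left limit and put

$$I_\rho=\Big\{m:\ W(\rho-)<\frac{m-m_0}{m_1-m_0}<W(\rho)\Big\}.$$

**Proposition 2.** *Suppose that Assumption 1 and either (S) or (A) hold. Then $m_0<m_1$, and the following statements are true.*

*(a) The intervals $I_\rho$ are nonempty, disjoint and ordered as $\rho$. They fill $(m_0,m_1)$ up to a set of measure zero. The function equal to $\rho$ on $I_\rho$ extends to a continuous nondecreasing map of $[m_0,m_1]$ onto $[0,1]$, i.e., a devil's staircase.*

*(b) Let $m\in I_\rho$ with $\rho=q_1/q$ in lowest terms. For all large $c_1$, system (1) has an exponentially stable limit cycle whose turning sequence is*

$$\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor,\qquad n\in\mathbb Z. \tag{6}$$

*In case (S) with $q_1$ even, it has a pair of such cycles. The cycle, or the pair, attracts nearly all gate states. The gain needed for existence is uniform on compact subsets of $\bigcup_\rho I_\rho$.*

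*(c) For all large $c_1$, there is an exponentially stable limit cycle along $E_1$ alone if $m<m_0$, and one that alternates between $E_1$ and $E_2$ if $m>m_1$.*

*(d) In case (S),*

$$m_1-m_0=\frac{\pi}{e^{kL}-1},\qquad |I_{q_1/q}|=\pi\,\frac{e^{kL}-1}{e^{qkL}-1}. \tag{7}$$

The widths in (7) depend on the field only through the length of a loop. The proof uses the following known description of two-branch contractions (cf. Keener, 1980; Laurent and Nogueira, 2021), which we verify in our parametrization.

**Lemma 2.** *Let $f_0(y)=\mu_0y$ and $f_1(y)=\mu_1y+1-\mu_1$, with $\mu_0,\mu_1\in(0,1)$. Let $f=f_0$ for $y>m$ and $f=f_1$ for $y<m$. If $W(\rho-)<m<W(\rho)$ with $\rho=q_1/q$ in lowest terms, then $f$ has an orbit of period $q$ with itinerary (6). Each bounded set contains only finitely many points whose orbits hit $m$, and every other orbit converges to this periodic orbit.*

*Proof.* Put $q_0=q-q_1$ and $d=q_1-q_0$. Give the lattice point $(i,j)$, $i,j\ge0$, the weight $(1-\mu_0)(1-\mu_1)\mu_0^i\mu_1^j$. For $n\in\mathbb Z$, let $y_n$ be the total weight of $\{q_0j-q_1i\le n\}$. Since $q_0$ and $q_1$ are coprime, $y_n$ is strictly increasing. By (5), the hypothesis reads $y_{d-1}<m<y_d$.

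Increasing $i$ or $j$ by one multiplies the weight by $\mu_0$ or $\mu_1$, and the row $j=0$ has weight $1-\mu_1$. Hence

$$f_0(y_n)=y_{n-q_1}\quad(n<q_1),\qquad f_1(y_n)=y_{n+q_0}\quad(n\ge-q_0). \tag{8}$$

So $f$ permutes the $q$ points $y_{-q_0},\dots,y_{q_1-1}$. The index $q_1-1-n\in\{0,\dots,q-1\}$ advances by $q_1$ modulo $q$, and $f_1$ is used exactly when it wraps around. This gives (6).

Since $0<m<1$, every orbit enters $J=[f_0(m),f_1(m)]$ in a number of steps that is bounded on bounded sets. The periodic points cut $J$ into $q-1$ inner gaps and two outer pieces. Give the gap $[y_{n-1},y_n]$ the label $n$, and regard the two outer pieces as one gap with label $q_1\equiv-q_0\pmod q$.

We claim that $f$ sends gap $n$ into gap $n-q_1$ modulo $q$. For the inner gaps, including the gap $d$ that contains $m$, this follows from (8). For the outer gap it follows from

$$y_{-1}<f_0f_1(m)<f_1f_0(m)<y_0,$$

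where we use (8) and $f_1f_0-f_0f_1=(1-\mu_0)(1-\mu_1)$.

Thus every orbit in $J$ reaches gap $d$ within $q$ steps. The first $q-1$ images of each half $[y_{d-1},m)$ and $(m,y_d]$ are intervals in the other gaps, and so they miss $m$. Therefore $f^q$ contracts each half affinely toward its periodic end point. An orbit either hits $m$ on its first visit to gap $d$ or converges to the periodic orbit. The finiteness claim follows because the branches are injective. ∎

*Proof of Proposition 2.* In case (S), $f_1(m_0)=f_0(m_0+\pi)>m_0$. In case (A), $f_1(m_0)=f_0(g_2^-(m_0)+\pi)>m_0$. Hence $m_1>m_0$.

The function $W$ increases only by jumps. It has a positive jump at every rational in $(0,1)$, and the jumps sum to one. This proves (a).

For (b), an affine change of $y$ sends $m_0,m_1$ to $0,1$ and puts $f_0,f_1$ in the form of Lemma 2. In case (S), the $y$-component of $\mathcal T_m$ is $f$, and the loop changes at each symbol 1. The periodic orbit of $f$ therefore lifts to one orbit of period $2q$ if $q_1$ is odd, and to two orbits of period $q$ if $q_1$ is even.

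In case (A), $g_2^-(y)-y$ is decreasing and negative at $m_0$, so $g_2^-(m)<m$. Hence a left turn from $E_1$ is followed by one lap of $E_2$ and another left turn. Moreover, $g_2^+(y)<y-\pi\lambda_2$ for $y>m$. An orbit that starts on $E_2$ thus leaves it, or hits the threshold, in a number of steps that is bounded on bounded sets. The return map to $E_1$ is $f$.

In both cases $m$ is regular by Lemma 2, and Lemma 1 applies. The periodic points do not depend on $m\in I_\rho$, so the uniformity follows from that in Proposition 1.

For (c), apply Lemma 1 to the orbit of $(E_1,m_0)$ or $(E_1,m_1)$. In case (A), the latter orbit turns left twice because $g_2^-(m_1)<m_1<m$.

For (d), put $\lambda=e^{-kL}$. Then $m_1-m_0=\pi\lambda/(1-\lambda)$, and the jump of $W$ at $q_1/q$ is $(1-\lambda)^2\sum_{n\ge1}\lambda^{nq-2}$. This gives (7). ∎

**Remark 1.** Condition (A) is open. It holds for all large $k$ whenever the incoming branches have nonzero curvature at the saddle. Indeed, these branches form one smooth curve traversed in opposite directions, so we can number the loops such that $\kappa_1(L_1)=-\kappa_2(L_2)=\kappa>0$. As $k\to\infty$, we have $km_0\to\kappa$ and $kg_2^-(m_0)\to-\kappa$.

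In this regime $m_0>0$. For $0<m<m_0$, the desired isoline near $\Gamma$ is one closed curve around both peaks, yet the stable cycle in (c) goes around only one of them.

## 5 The Isoline Tracking in General Fields

We now allow any graph $\Gamma$ that satisfies Assumption 1.

### 5.1 Stable periodic routes

**Proposition 3.** *Under Assumption 1, there is a set $Z\subset\mathbb R$ of Hausdorff dimension zero such that every $m\notin Z$ is regular. For such $m$ and large $c_1$, the finitely many periodic orbits of (4) give exponentially stable limit cycles of (1). These cycles have $\varepsilon=O(1/c_1)$ and attract nearly all gate states.*

*Proof.* We adapt the counting argument of Gaivão (2022) to the graph. Put $\lambda=\max_E\lambda_E<1$. Choose $J=[-B,B]$ so large that every branch maps $J$ into itself, and every orbit enters $J$ in a number of steps that is bounded on bounded sets.

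Let $K_n(m)$ be the set of end points of the $n$-step orbits that start in $J$, where both turns are allowed at the threshold. These sets decrease with $n$, and each is a finite union of compact intervals. Let $Z$ consist of those $m$ for which every $K_n(m)$ meets the threshold.

If $m\notin Z$, some $K_n(m)$ misses the threshold. Then $\mathcal T_m$ maps each component of $K_n(m)$ into a component by an affine contraction, so finitely many periodic orbits attract all of $K_n(m)$. Any orbit enters $K_n(m)$ or hits the threshold in a number of steps that is bounded on bounded sets. As the branches are injective, $m$ is regular and Lemma 1 applies.

It remains to bound the dimension of $Z$. Each finite route with at least one turn defines an affine contraction that does not depend on $m$. Let $Z_0$ be the countable set of their fixed points. Fix $\bar m\notin Z_0$ and an integer $M\ge1$. Choose $r>0$ such that no route with $1,\dots,M$ turns maps a point of $V_2=[\bar m-2r,\bar m+2r]$ into $V_2$. Put $V_1=[\bar m-r,\bar m+r]$.

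We count the routes with $n$ turns that are followed from $J$ for some $m\in V_1$. After a fixed number of steps, the image of $J$ along a route has length at most $r$. The next turn is then forced unless this image meets $V_1$. If it does, the image lies in $V_2$, and its next $M$ images miss $V_2$. Hence there are at most $C2^{n/M}$ such routes.

It follows that, for every $n$, the set $Z\cap V_1$ is covered by $C2^{n/M}$ intervals of length at most $2B\lambda^n$. Its dimension is therefore at most $\ln2/(M\ln\lambda^{-1})$. Countably many intervals $V_1$ cover $\mathbb R\setminus Z_0$, and $M$ is arbitrary. Thus $Z$ has dimension zero. ∎

### 5.2 Chaotic routes

The vehicle can also travel against the orientation of $\Gamma$. Let $\bar\kappa$ be the largest absolute curvature of the edges and $\underline L$ their least length. Let $\underline\beta$ be the least of the angles $\beta$ and $\pi-\beta$ over all saddles.

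**Proposition 4.** *Suppose that Assumption 1 holds and*

$$|m|+\frac{\bar\kappa}{k}+\frac{\pi}{e^{k\underline L}-1}<\underline\beta. \tag{9}$$

*For all large $c_1$, system (1) has a compact invariant set with $\varepsilon=O(1/c_1)$ in which every bi-infinite route is traversed backwards. On this set, the return map to the gates is conjugate to the inverse shift on routes. It has topological entropy $\ln2$ and infinitely many periodic orbits, all of them unstable.*

*Proof.* If $(p(t),\theta(t))$ solves (2) with $-k$ in place of $k$, then $(p(-t),\theta(-t)+\pi)$ solves (2). It thus suffices to realize every route in the system with $-k$.

Put $X=\bar\kappa/k+\pi/(e^{k\underline L}-1)$, and use (9) to choose $X<X_1<\underline\beta-|m|$. On the gate of $E$, consider the two boxes

$$\{|y+\Delta_E^\pm|\le X_1,\ |\chi|\le1\}.$$

They satisfy $\pm(y-m)>0$, so Proposition 1 applies on them with $-k$.

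Fix a route $(E_n)$. Let $\Delta_n$ be the turning angle from $E_n$ to $E_{n+1}$, and put

$$\lambda_n=e^{-kL_{E_n}},\qquad d_n=\int_0^{L_{E_n}}e^{-kl}\kappa_{E_n}(l)\,dl.$$

A sequence $(y_n,\chi_n)$ in the corresponding boxes is an orbit of $P$ exactly when

$$\begin{aligned}y_n&=-\Delta_n+\lambda_{n+1}\big(y_{n+1}-e_n(y_n,\chi_n)\big)-d_{n+1},\\ \chi_n&=\tilde e_{n-1}(y_{n-1},\chi_{n-1}).\end{aligned} \tag{10}$$

Here $e_n,\tilde e_n$ come from a finite list of functions that tend to zero in $C^1$.

We have $|d_n|\le(1-\lambda_n)\bar\kappa/k$ and

$$\lambda_n(X_1+\pi)+(1-\lambda_n)\bar\kappa/k\le X+\lambda_n(X_1-X)<X_1.$$

For large $c_1$, independently of the route, the right side of (10) therefore maps the product of the boxes into itself and is a contraction in the supremum norm. So each route is realized by exactly one orbit in the boxes.

The points whose full orbits stay in the boxes form a compact set. The map from such a point to its route is a continuous bijection, and hence a conjugacy. Each edge has two successors, so the shift has entropy $\ln2$ and infinitely many periodic orbits. Finally, $\det DP\to0$ by Proposition 1(b). After time is reversed, the return map expands area, so its periodic orbits are unstable. ∎

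**Remark 2.** For $s_d=s_*$, condition (9) holds in every field satisfying Assumption 1 once $c_4$ is small enough.

**Remark 3.** Section 6 of Dong and You (2020) gives controllers for a single-integrator vehicle and a double-integrator vehicle. The first produces the trajectories of (1). So does the second, with zero I gain, once its speed has reached $v$. Propositions 1–4 therefore apply to those vehicles as well.

## 6 An Example

Consider $F(p)=p_1^2-p_1^4-p_2^2$ and $s_*=0$. Then $\Gamma$ is the figure-eight $p_2=\pm p_1\sqrt{1-p_1^2}$, and (S) holds with $\beta=\pi/2$.

The function $x\sqrt{1-x^2}$ is concave on $[0,1]$, so each loop is convex. Thus $\kappa\le0$, and its integral over a loop is $-3\pi/2$. With $\lambda=e^{-kL}$, this gives $b_1\le-3\pi\lambda/2$ and

$$m_1=\frac{\lambda\pi/2+b_1}{1-\lambda}<0.$$

The whole window therefore lies above the saddle level, where $\mathcal L(s_d)$ consists of two disjoint smooth closed curves. For any $v,c_3,c_4>0$ and all large $c_1$, there is thus an interval of such levels at which a stable motion visits both curves forever.

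If $k$ is chosen so that $e^{kL}=2$, the window of desired levels has width $\pi/c_1$. Table 1 lists some steps of the staircase, computed exactly from (5).

**Table 1.** Steps of the staircase for $e^{kL}=2$.

| $\rho$ | 1/4 | 1/3 | 2/5 | 1/2 | 2/3 |
|---|---|---|---|---|---|
| Turns (1 = hop) | 0001 | 001 | 00101 | 01 | 011 |
| Range of $(m-m_0)/\pi$ | (1/15, 2/15) | (1/7, 2/7) | (9/31, 10/31) | (1/3, 2/3) | (5/7, 6/7) |

This does not contradict the error bound of Dong and You (2020). That bound requires $c_3/v$ to be smaller than the least gradient norm, which here is $O(c_1^{-1/2})$ on the desired isoline.

## 7 Conclusion

Near a saddle level, the high-gain P-like controller chooses its route by the explicit rule (4). This rule yields a devil's staircase of hopping cycles in cases (S) and (A), stable periodic routes for almost every offset, and a horseshoe under (9). The results concern initial errors of order $1/c_1$, and the required gain is not explicit. Arrivals with $y$ tending to $m$, a nonzero I gain, and a bounded angular speed are not covered.

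## Appendix. Proof of Proposition 1

We solve the limiting system near the saddle in Lemma 3. We then prove the convergence of the trajectories in Lemma 4 and that of the derivatives in Lemma 5.

**Lemma 3.** *Let $\gamma\in(0,\pi)$ and $x>0$, and consider*

$$\dot U_1=\sin\vartheta,\qquad \dot U_2=\sin(\vartheta-\gamma),\qquad \vartheta=x-U_1U_2. \tag{11}$$

*If initially $U_1>0$ and $\gamma-\pi<\vartheta<\pi$, then $|\vartheta|<\pi$ at all later times, $U_1\to\infty$, and $\vartheta\to\gamma$.*

*Proof.* We have

$$\dot\vartheta=-U_2\sin\vartheta-U_1\sin(\vartheta-\gamma). \tag{12}$$

While $\gamma-\pi<\vartheta\le0$, we have $U_1U_2\ge x$, so $U_1$ and $U_2$ stay positive. Then $\dot\vartheta>0$, and $\dot U_2$ is bounded above by a negative constant. Hence the solution enters $\{U_1>0,\ 0<\vartheta<\pi\}$ in finite time. This region is forward invariant, since $U_1$ increases in it, while $\dot\vartheta=U_1\sin\gamma$ at $\vartheta=0$ and $\dot\vartheta=-U_1\sin\gamma$ at $\vartheta=\pi$.

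In this region, $\dot U_2$ has the sign of $x-\gamma-U_1U_2$. Thus $|U_2|$ decreases whenever it exceeds $|x-\gamma|/U_1$, and $U_2$ is bounded.

Suppose that $U_1$ is bounded. Then $\sin\vartheta$ is integrable and $\dot\vartheta$ is bounded, so $\vartheta$ tends to $0$ or $\pi$. By (12), $\dot\vartheta$ then has a nonzero limit, which is impossible. Hence $U_1\to\infty$. Now (12) reads $\dot\vartheta=-U_1\sin(\vartheta-\gamma)+O(1)$ with $\vartheta-\gamma\in(-\gamma,\pi-\gamma)$, and so $\vartheta\to\gamma$. ∎

In the next two lemmas, we write $c=c_1$, assume $y>m$, and put $\gamma=\pi-\beta$. To prove uniformity on $K$, it suffices to take any sequence $c\to\infty$ with data converging in $K$ and to prove the claims along a subsequence.

**Lemma 4.** *Proposition 1(a) holds, and $P(y,\chi)\to(f_E^+(y),0)$. The heading converges uniformly to the tangent angle of the limiting path on closed time intervals that exclude $0$ and $L_E/2$.*

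*Proof.* Rotate the plane so that $\theta_E(L_E)=0$ and $\theta_{E^+}(0)=-\gamma$. Let $\bar\theta(t)$ be the tangent angle of the limiting path, which jumps by $-\gamma$ at $t=L_E/2$.

*Step 1: An a priori bound.* Put $\psi=\theta-z$, so that $\dot\psi=G(z)$. Let

$$A=2\pi+\int_E|\kappa|+\int_{E^+}|\kappa|.$$

Stop the trajectory if $|\theta|$ reaches $A$ or $t$ reaches $\bar t+1$. Until then, Gronwall's inequality gives $|z|\le B$ with $B$ independent of $c$, and therefore

$$\dot\psi=k(\theta-\psi)+o(1). \tag{13}$$

The estimates below keep $|\theta|<A-1$, so the trajectory is not stopped before the final gate.

Let $\dot{\bar\psi}=k(\bar\theta-\bar\psi)$ with $\bar\psi(0)=\psi(0)$, and put $\bar z=\bar\theta-\bar\psi$. Then $\bar z(0)=z(0)-\chi$, and $\bar z$ solves (3) on both edges. It equals $y$ just before the saddle and $y-\gamma$ just after it. By (13),

$$|\psi(t)-\bar\psi(t)|\le C\int_0^t|\theta-\bar\theta|+o(1). \tag{14}$$

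*Step 2: Motion away from the saddles.* Write $\nabla F=-N\tau(\Theta)$ with $N=\|\nabla F\|$, and let $\delta=\theta-\Theta$. Since $|\dot\Theta|\le\|\nabla^2F\|/N$, system (2) gives

$$\dot z=-cN\sin\delta,\qquad |\dot\delta+cN\sin\delta|\le C/N. \tag{15}$$

By the Morse lemma, each saddle has smooth local coordinates in which $F-s_*=u_1u_2$. Fix a large $R$. We write $\epsilon_R$ for any quantity bounded by $CR^{-2}+o(1)$, with $C$ independent of $R$.

Remove the squares $|u_1|,|u_2|<R/\sqrt c$ from the part of $\{|z|\le B\}$ near $\Gamma$. What remains is a disjoint union of thin strips, one along each edge. Indeed, in a Morse chart $|u_1u_2|\le(B+|m|)/c$, so outside the square the smaller coordinate is $O(R^{-2})$ times the larger.

Let $l$ be the arc length of the normal projection of $p$ onto the edge of its strip. From $\nabla F=u_2\nabla u_1+u_1\nabla u_2$ near the saddles, and from continuity elsewhere, we obtain in the strip of $E$ that

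$$N\ge\frac{R}{C\sqrt c},\qquad \Theta=\theta_E(l)+\epsilon_R,\qquad \dot l=\cos(\theta-\theta_E(l))+o(1). \tag{16}$$

The same holds for $E^+$. By (15) and (16),

$$\dot\delta=-cN\big(\sin\delta+O(R^{-2})\big).$$

Hence there is $\delta_R=O(R^{-2})$ such that $|\delta|$ strictly decreases whenever $\delta_R\le|\delta|\le\pi-\delta_R$ in a strip.

*Step 3: The incoming edge.* Initially $\delta=\chi+o(1)$, and $N$ is bounded below near the gate. For large $R$, we thus have $|\delta|\le\delta_R$ from a time $t_0=O(1/c)$ on, as long as the vehicle is in the strip.

By (16), $\dot l=1+\epsilon_R$ and $\theta=\theta_E(l)+\epsilon_R$. The vehicle therefore reaches the square at the end of $E$ at a time $t_1=L_E/2+\epsilon_R$. By (14),

$$\theta(t_1)=\epsilon_R,\qquad z(t_1)=y+\epsilon_R. \tag{17}$$

*Step 4: The turn.* Choose the Morse coordinates so that locally $E=\{u_1=0,\ u_2>0\}$ and $E^+=\{u_2=0,\ u_1>0\}$. Scale them so that both gradients have the same norm $a$ at the saddle. At that point,

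$$\nabla u_1\cdot h(\theta)=-a\sin\theta,\qquad \nabla u_2\cdot h(\theta)=-a\sin(\theta+\gamma).$$

Put $U_i=\sqrt c\,u_i$, $\vartheta=-\theta$ and $x=\vartheta+U_1U_2$. Since $U_1U_2=z-m$, we have $\dot x=-G(z)$. In the time $a\sqrt c\,(t-t_1)$, the equations for $(U_1,U_2,x)$ converge uniformly on bounded sets to (11) with constant $x$.

Pass to a subsequence along which the data at $t_1$ converge. We have $U_2(t_1)=R$ and $y>m$. By (17), the limiting data satisfy the hypotheses of Lemma 3 when $R$ is large. The limiting solution thus reaches $\{U_1>2R,\ |\vartheta-\gamma|<R^{-2}\}$ in finite time.

By continuous dependence, the vehicle is in the strip of $E^+$ at a time $t_2=t_1+O(c^{-1/2})$, with $\theta=-\gamma+\epsilon_R$. On $[t_1,t_2]$, we have $|\theta|\le\pi+o(1)$ and $N=O(c^{-1/2})$.

*Step 5: The outgoing edge.* By Step 2, $\delta=\epsilon_R$ from $t_2$ on. The vehicle crosses the gate of $E^+$ transversally at a time $t_3=\bar t+\epsilon_R$. Moreover, $\theta-\bar\theta$ is bounded, and it is $\epsilon_R$ outside intervals of length $\epsilon_R$ around $0$ and $L_E/2$. By (14),

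$$\theta(t_3)=\bar\theta(\bar t)+\epsilon_R,\qquad z(t_3)=\bar z(\bar t)+\epsilon_R.$$

Since $R$ is arbitrary, all the claims follow. ∎

**Lemma 5.** *The derivative of $P$ with respect to $(y,\chi)$ tends to $\operatorname{diag}(\lambda_{E^+},0)$.*

*Proof.* Fix one large $R$, with the times $t_0,\dots,t_3$ from the proof of Lemma 4. Constants may now depend on $R$ and on the subsequence.

On $[t_0,t_1]\cup[t_2,t_3]$, we have $\cos\delta\ge1/2$ and $\dot l\ge1/2$. As the saddle is nondegenerate,

$$N\ge(c^{-1/2}+|t-t_1|)/C$$

on these intervals. By (15), $|\dot z|\le-\frac{d}{dt}|\delta|+C/N$ almost everywhere on them. On the two short intervals $[0,t_0]$ and $[t_1,t_2]$, the integral of $cN+\sqrt c$ is bounded. Hence

$$\int_0^{t_3}\big(|\dot z|+|\dot\theta|\big)\,dt=O(\ln c). \tag{18}$$

Let $D=-c\nabla F\cdot\tau(\theta)$, which equals $cN\cos\delta$ away from the saddle. The same bounds give

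$$\exp\Big(-\int_{t'}^{t}D\Big)\le Ce^{-\sqrt c\,(t-t')/C},\qquad 0\le t'\le t\le t_3. \tag{19}$$

Let $\partial$ denote the variation caused by a unit variation of the initial $(y,\chi)$. Write $\partial p=\xi h+\eta\tau$ and $w=\partial\psi-\xi G$. Then

$$\partial z=\xi\dot z-D\eta,\qquad \partial\theta=w-D\eta+\xi\dot\theta. \tag{20}$$

Linearizing $\dot p=h(\theta)$ and $\dot\psi=G(z)$ gives

$$\dot\xi=\dot\theta\eta,\qquad \dot\eta=w-D\eta,\qquad \dot w=-(G_zD+\dot\theta G)\eta. \tag{21}$$

The substitution $\zeta=w-G_z\eta$ removes the large coefficient $D$ from the last equation:

$$\dot\eta=-(D-G_z)\eta+\zeta,\qquad \dot\zeta=-G_z\zeta-\big(G_z^2+\dot\theta G+G_{zz}\dot z\big)\eta. \tag{22}$$

On the initial gate $\partial p=O(1/c)$, so $\eta(0)=O(1/c)$ and $\zeta(0)=\partial\psi(0)+O(1/c)$. By (18), (19) and (22),

$$\|\eta\|_\infty\le C\big(c^{-1}+c^{-1/2}\|\zeta\|_\infty\big),\qquad \|\zeta\|_\infty\le C\big(1+\|\eta\|_\infty\ln c\big).$$

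Thus $\zeta=O(1)$ and $\eta=O(c^{-1/2})$. Using (18) and (22) once more, we obtain uniformly in $t$ that

$$w(t)=e^{-kt}\partial\psi(0)+o(1).$$

By Lemma 4, $D/c$ converges uniformly to a positive continuous function on a fixed short interval before $t_3$. Variation of constants in the equation for $\eta$ in (21) then yields $D\eta=w+o(1)$ at $t_3$. In particular, $\eta(t_3)=O(1/c)$.

The variation of the crossing time adds a multiple of the vector field. This changes $\xi$, but it leaves $\eta$, $w$ and the identities (20) intact. After this correction, $\partial p$ is tangent to the final gate, whose normal makes an angle $o(1)$ with $h$. Hence $\xi=o(1/c)$. Since $\dot\theta=O(c)$, it follows from (20) that on the final gate

$$\partial\chi=\partial\theta=o(1),\qquad \partial\psi=e^{-k\bar t}\partial\psi(0)+o(1).$$

On the gate of $E$ we have $\partial y=-e^{-kL_E/2}\partial\psi$, and likewise for $E^+$. The final $\partial y$ is therefore $e^{-kL_{E^+}}$ times the initial one, up to $o(1)$. ∎

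*Proof of Proposition 1.* Lemmas 4 and 5 cover $y>m$. For $y<m$, reflect the plane and replace $F,s_*,s_d$ by their negatives. Since $G$ is odd, this preserves (2), and it also preserves the orientation of the edges. It changes the signs of $\theta,\kappa,z,m,y,\chi$, exchanges left and right, and replaces $\beta$ by $\pi-\beta$. The case $y<m$ thus reduces to the case $y>m$. ∎
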